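# Random offspring converge at rate (ln d)/(2d) and greedy offspring can stall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelly, Ruette and Teytaud introduced two algorithms that maintain the conditional distribution of the optimum given the ranking of all visited points. BEDA evaluates the mean of this distribution, and BREDA evaluates a sample from it. We ask how much BREDA learns from one evaluation of the sphere function in dimension $d$. We prove that (i) it converges linearly, almost surely, at a rate $\gamma_d$ which does not depend on the domain, and (ii) $\gamma_d=(\ln d+O(\ln\ln d))/(2d)$. It is therefore faster, by an unbounded factor, than the rate of order $1/d$ of classical evolution strategies. We also prove that BEDA stops at a non-optimal point with positive probability, despite its random initialization.

**Keywords**

Theory, comparison-based optimization, estimation of distribution algorithms, posterior sampling, log-concave distributions.

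## 1 Introduction

In the experiments of [8], BREDA outperforms its greedy counterpart and several standard optimizers on the sphere function, and its lead grows with the dimension. One feature of BREDA could make the lead unbounded: each new point is ranked against the whole archive. The $n$-th evaluation has $n$ possible outcomes, and so might carry as much as $\ln n$ nats. On the other hand, most old points are far from the optimum, and comparing with them teaches nothing. How much information does an evaluation really carry? We show that the long-run answer is $\frac12\ln d+O(\ln\ln d)$, and that all of it is converted into precision.

### Definitions and notations

Let $d\ge2$, let $D\subset\mathbb R^d$ be a convex body, and let $w$ be uniform in $D$. The fitness is $x\mapsto g(\|x-w\|)$, where $g$ is any increasing function. The visited points are $x_1,x_2,\dots$, and $r_n=\|x_n-w\|$.

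The *cell* $K_n$ is the set of $v\in D$ such that the distances $\|x_i-v\|$, $i\le n$, are ranked as the $r_i$ are. It is convex, and $K_0=D$. Let $\mathcal F_n$ be the $\sigma$-field generated by $x_1,\dots,x_n$ and their ranking. Since the points are chosen from rankings only, $w$ is uniform in $K_n$ given $\mathcal F_n$. The algorithms of [8], with exact sampling and exact means, read as follows.

> **Algorithms BREDA and BEDA.**
> Draw $x_1,\dots,x_{d+1}$ independently and uniformly in $D$. For $n\ge d+1$:
> - BREDA draws $x_{n+1}$ uniformly in $K_n$;
> - BEDA takes for $x_{n+1}$ the centroid of $K_n$.

We write $|K|$ for the volume of $K$, and $\ell=3+\ln d$. The letters $c,C$ denote positive absolute constants, and $C_D$ a constant depending on $D$. Their values may change from line to line.

### Convergence rates of comparison-based algorithms

The convergence rate is the decrease of the log-distance to the optimum per evaluation. Linear convergence of evolution strategies on the sphere is proved in [1, 3]. The rate of the $(1+1)$-ES is of order $1/d$ [1], and isotropic sampling cannot improve this order [11].

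When comparisons are counted instead of evaluations, the limit $O(1/d)$ holds for all comparison-based algorithms [19]; see also [7]. It is shown in [19] that full rankings can escape this limit, in terms of evaluations, in particular cases. An advantage of rankings in one round of gradient estimation is established in [16]. These results do not determine the behavior of BREDA.

### Search guided by the posterior distribution

BREDA is an instance of Thompson sampling [20], whose regret has been analyzed through information gain [18]. The closest geometric work is on locating a point by distance comparisons [5, 14]. There the pairs are designed by the algorithm, and each answer carries at most one bit. The analysis of [5] uses log-concavity, as we do. It controls the volume of the posterior, and leaves open the passage from volume to distance for its algorithm. We know of no published convergence rate for BREDA.

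### Overview of the paper

Section 2 studies a single iteration. Section 3 shows that the rate $\gamma_d$ exists and equals the information per evaluation divided by $d$ (Theorem 1). Section 4 contains the main result, the asymptotic value of $\gamma_d$ (Theorem 2). Section 5 gives a counter-example to the convergence of randomly initialized BEDA, for which [8] had none (Theorem 3).

## 2 One iteration: either the new value is isolated or the mean moves

**Known results.** Uniform distributions on convex bodies are log-concave, and log-concavity is preserved by affine maps and independent sums. We use three further facts.

- **(F1)** A real log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$, and at least $c/\sigma$ within distance $c\sigma$ of its mean. A planar log-concave vector of covariance $\Gamma$ has density at most $C(\det\Gamma)^{-1/2}$ [13].
- **(F2)** Let $Z$ be log-concave, centered, with identity covariance, in dimension at most $d$. Then $\operatorname{Var}\varphi(Z)\le C\ell\,\mathbb E\|\nabla\varphi(Z)\|^2$ for locally Lipschitz $\varphi$ [12]. Hence $P(|\varphi(Z)-\mathbb E\varphi(Z)|\ge t)\le Ce^{-ct/\sqrt\ell}$ if $\varphi$ is 1-Lipschitz [10].
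- **(F3)** For a quadratic polynomial of a log-concave vector and $k\ge2$, the $L^k$ norm is at most $Ck^2$ times the $L^2$ norm [6].

A dimension-free form of (F2) is now available [4], but we do not need it.

Let $Y$ be centered and log-concave with covariance $\Gamma$. By (F2),
$$\operatorname{Var}\|Y\|^2\le C\ell\operatorname{tr}\Gamma^2.\tag{1}$$
By (F3) with $k=\ell$ and Hölder's inequality, every event $E$ satisfies
$$\mathbb E\left(\big|\|Y\|^2-\operatorname{tr}\Gamma\big|\,1_E\right)\le C\ell^3(\operatorname{tr}\Gamma^2)^{1/2}\,\big(P(E)+d^{-2}\big).\tag{2}$$

**Notations.** In this section $K$ is a fixed convex body of diameter $\Delta$, and $X,w$ are independent and uniform in $K$. Their mean is $m$ and their covariance is $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We set
$$\tau=\operatorname{tr}\Sigma,\qquad q=(\operatorname{tr}\Sigma^2)^{1/2}.$$

The projection of $X$ on a diameter has density at most $d/\Delta$, because $K$ contains the two cones joining any orthogonal section to the ends of the diameter. So $\lambda_1\ge\Delta^2/(12d^2)$, and
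$$\Delta^2/(12d^2)\le q\le\tau\le\min(\Delta^2,\ q\sqrt d).\tag{3}$$
For $v\in K$, the function $F(t)=P(\|X-v\|\le t)$ is at most $2dt/\Delta$. By convexity $F(t)/t^d$ is non-increasing, so $F'\le dF/t$. Therefore
$$\|X-v\|\ \text{has density at most}\ 2d^2/\Delta.\tag{4}$$

Fix points $x_1,\dots,x_n$ such that the distances $r_i=\|x_i-w\|$ satisfy $r_1<\dots<r_n$ almost surely. Put
$$r=\|X-w\|,\qquad A_i=r^2-r_i^2,\qquad R=\#\{i:A_i>0\}.$$
Thus $R$ is the rank of the new point. Given $X$, the variable $A_i=\|X\|^2-\|x_i\|^2-2\langle X-x_i,w\rangle$ is log-concave, with standard deviation
$$s_i=2\|\Sigma^{1/2}(X-x_i)\|.$$

**Lemma 1: Near-ties.** *Let $\mathcal A$ be a set of indices depending only on $X$, with $s_i\ge s$ for all $i\in\mathcal A$. Let $R_{\mathcal A}=\#\{i\in\mathcal A:A_i>0\}$. For all $j$ and all $u>0$,*
$$P\Big(\min_{i\in\mathcal A}|A_i|\le u,\ R_{\mathcal A}=j\ \Big|\ X\Big)\le 2u/s.$$
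*The same bound holds with $R$ in place of $R_{\mathcal A}$.*

**Proof.** The $A_i$ decrease with $i$. So on this event, either the $j$-th index of $\mathcal A$ has $A_i\in[0,u]$, or the $(j+1)$-th has $A_i\in[-u,0]$. Each has conditional probability at most $u/s$ by (F1). Finally, $X$ and $R$ determine $R_{\mathcal A}$. □

**Lemma 2: Small balls.** *If $\sum_{i\ge2}\lambda_i^2\ge\varepsilon q^2$, then for all $y\in\mathbb R^d$ and $t>0$,*
$$P\big(\|\Sigma^{1/2}(X-y)\|\le tq\big)\le C\varepsilon^{-3/8}t^{3/2}.$$

**Proof.** We bound a negative moment through random projections, an idea used in [17]. Let $Y=\Sigma^{1/2}(X-y)$, and let $G$ be an independent $2\times d$ standard Gaussian matrix. By rotation invariance, and then (F1) applied to $GY$ given $G$,
$$\mathbb E\|Y\|^{-3/2}\le C\,\mathbb E\|GY\|^{-3/2}\le C\,\mathbb E\det(G\Sigma^2G^T)^{-3/8}.$$

A non-negative quadratic form $Q$ of a standard Gaussian vector satisfies $\mathbb EQ^{-3/8}\le C(\mathbb EQ)^{-3/8}$. Indeed, $Q/\mathbb EQ$ is a convex combination of squared standard Gaussians, and $x\mapsto x^{-3/8}$ is convex.

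The determinant is such a form in the second row of $G$. Its mean over that row is such a form in the first row. Its overall mean is $q^4-\operatorname{tr}\Sigma^4\ge q^2(q^2-\lambda_1^2)\ge\varepsilon q^4$. Hence $\mathbb E\|Y\|^{-3/2}\le C\varepsilon^{-3/8}q^{-3/2}$, and Markov's inequality concludes. □

**Lemma 3: A dichotomy.** *There are absolute constants $a\ge1$ and $c_0\in(0,1)$ such that at least one of the following holds:*

*(i) $P(\min_i|A_i|>q\ell^{-a})\ge c_0$;*

*(ii) for every $\sigma$-field $\mathcal H\supset\sigma(X,R)$,*
$$P\big(\|\mathbb E(w|\mathcal H)-m\|^2\ge\ell^{-a}q^2/\tau\big)\ge c_0.$$

**Proof.** By scaling, assume $q=1$. For $\Theta\ge1$, let $E(\Theta,s)$ be the event that some $i$ satisfies both $s_i\ge s$ and $|A_i|\le s/\Theta$.

**Step 1: We find a near-tie with a large standard deviation.** We show that some absolute $c_1\in(0,1/4]$ has the following property. If $a$ is large enough in terms of $\Theta$, and
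$$P\big(\min_i|A_i|>\ell^{-a}\big)<c_1,\tag{5}$$
then $P(E(\Theta,s))\ge c_1$ for some $s\in[c\Theta^{-4}\ell^{-2},1]$.

Since $\ell\ge3$, we may assume that $\ell^{-a}\le s/(4\Theta)$ for all $s$ in this range. Put $\varepsilon=c'/(\Theta^2\ell)$, where $c'\le1/2$ is a small absolute constant.

*First case: $\sum_{i\ge2}\lambda_i^2<\varepsilon$.* Then $\lambda_1\in[1/2,1]$. Let $\xi(x)$ be the coordinate of $x-m$ along the first eigenvector, and write
$$r^2=(\xi(X)-\xi(w))^2+V.$$
By Equation (1), $\operatorname{Var}V\le Cc'/\Theta^2$. By (F1), $\xi(X)$ has density at least $c$ on $[-2\kappa,2\kappa]$, for some absolute $\kappa\in(0,1]$. Set $s=\kappa/2$.

Draw $\tilde w$ uniformly in $K$ conditionally on $|\xi(\tilde w)|\le\kappa$, and draw $t$ uniformly in $[\kappa/2,\kappa]$. Then draw $X^+$ and $X^-$ uniformly in the sections $\xi=\xi(\tilde w)+t$ and $\xi=\xi(\tilde w)-t$ of $K$. Each pair $(X^\pm,\tilde w)$ has density at most an absolute $C_1\ge1$ with respect to the law of $(X,w)$.

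Define $c_1=1/(4C_1)$, and choose $c'$ so that $P(|V-\mathbb EV|>s/(4\Theta))\le c_1/2$. With probability at least $1/2$, both of the following hold:

- some $i$ has $|A_i|\le\ell^{-a}$ for the pair $(X^+,\tilde w)$;
- both pairs have $V$ within $s/(4\Theta)$ of $\mathbb EV$.

The first term of $r^2$ is $t^2$ for both pairs, so $|A_i|\le s/\Theta$ for both. At least one of $\xi(X^\pm)$ is at distance at least $t$ from $\xi(x_i)$, and for that pair $s_i\ge2\sqrt{\lambda_1}\,t\ge s$. Hence $2C_1P(E(\Theta,s))\ge1/2$, as required.

*Second case: $\sum_{i\ge2}\lambda_i^2\ge\varepsilon$.* By Equation (1), $|r^2-2\tau|\le C\sqrt\ell$ with probability at least $3/4$. Cover this range with at most $C\sqrt\ell\,\Theta/s$ intervals of length $s/(4\Theta)$. For each interval lying within distance $\ell^{-a}$ of some $r_i^2$, select one such $i$.

The selection depends only on $w$. By Lemma 2, the probability that some selected index has $s_i<s$ is at most $C\sqrt\ell\,\Theta\,\varepsilon^{-3/8}s^{1/2}$. This is at most $1/4$ for $s=c\varepsilon/(\ell\Theta^2)$. With Equation (5), we get $P(E(\Theta,s))\ge1/4\ge c_1$.

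**Step 2: We find a balanced comparison.** Assume Equation (5), and take $\Theta=16/c_1$ and $\theta=c_1/16$. An index witnessing $E(\Theta,s)$ satisfies $\|X-x_i\|\le r+r_i\le2r+\sqrt\tau$. Since $\mathbb Er^2=2\tau$, there is an absolute $C_2$ such that
$$\mathcal A=\{i:\ s_i\ge s,\ \|X-x_i\|\le C_2\sqrt\tau\}$$
satisfies $P(\min_{\mathcal A}|A_i|\le s/\Theta)\ge c_1/2$.

Call $i$ *balanced* if $P(A_i>0|X)\in[\theta,1-\theta]$. The events $\{A_i>0\}$ are nested. So if no index of $\mathcal A$ is balanced, one value of $R_{\mathcal A}$ has conditional probability at least $1-2\theta$. Lemma 1 then gives
$$P\Big(\min_{\mathcal A}|A_i|\le s/\Theta\ \Big|\ X\Big)\le2\theta+2/\Theta=c_1/4.$$
Therefore $\mathcal A$ contains a balanced index with probability at least $c_1/4$.

**Step 3: We show that a balanced comparison moves the mean.** Condition on such an $X$, and let $i\in\mathcal A$ be balanced. The variable $U=-2\langle X-x_i,w-m\rangle/s_i$ is centered, has variance 1 and has density at most 1.

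The event $\{A_i>0\}$ is determined by $R$, and has the form $\{U>u\}$. If $p$ is its probability, the density bound gives
$$\mathbb E(U|U>u)\ge u+p/2,\qquad \mathbb E(U|U\le u)\le u-(1-p)/2.$$
Thus $\mathbb E(U1_{U>u})\ge p(1-p)/2\ge\theta/4$.

It follows that $U'=\mathbb E(U|\mathcal H)$ satisfies $\mathbb E|U'|\ge\theta/4$ and $\mathbb EU'^2\le1$. By the Paley–Zygmund inequality, $P(|U'|\ge\theta/8)\ge\theta^2/64$. Moreover,
$$|U'|\le2C_2\sqrt\tau\,\|\mathbb E(w|\mathcal H)-m\|/s,\qquad s\ge c\ell^{-2}.$$
This proves (ii), for $a$ large enough and $c_0=c_1\theta^2/256$. If Equation (5) fails, then (i) holds. □

## 3 BREDA converges linearly

**Notations.** For $n\ge d+1$, Section 2 applies conditionally on $\mathcal F_n$, with $K=K_n$, $X=x_{n+1}$ and the old points sorted. We write $m_n,\tau_n,q_n$ accordingly. A time $n\ge d+1$ is *sparse* if (i) of Lemma 3 holds; this event belongs to $\mathcal F_n$.

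Let $\Delta_n$ be the diameter of the set in which $x_{n+1}$ is drawn, and let
$$\rho_n=\min\big(\operatorname{dist}(w,\partial K_n),\ r_1,\dots,r_n\big).$$
Both sequences are non-increasing. They satisfy $\rho_n\le\Delta_n$ and $\rho_n\le r_n\le\Delta_{n-1}$. Finally, set
$$R_n=\#\{i<n:r_i<r_n\},\qquad I_n=\ln\frac{|K_{n-1}|}{|K_n|},\qquad L_n=I_1+\dots+I_n.$$

The number $e^{-I_n}$ is the probability of the observed value of $R_n$ given $\mathcal F_{n-1}$ and $x_n$. So $I_n$ is the information carried by the $n$-th evaluation. If $Q$ is an $\mathcal F_{n-1}$-measurable probability distribution on $\mathbb Z$, then $\mathbb E(Q(R_n)e^{I_n})\le1$. Hence
$$I_n\le-\ln Q(R_n)+Y_n,\quad\text{where } Y_n\ge0\text{ and }P(Y_n>t)\le e^{-t}.\tag{6}$$

**Theorem 1: Existence of the rate.** *There is $\gamma_d\in(0,\infty)$, depending only on $d$, such that BREDA satisfies almost surely*
$$\lim\frac1n\ln\|x_n-w\|=\lim\frac1n\ln\operatorname{diam}K_n=-\gamma_d.$$
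*Moreover, $L_n/n\to d\gamma_d$ almost surely and in $L^1$, and $\mathbb E\|x_n-w\|^2$ tends to zero exponentially fast.*

**Proof.**

**Step 1: We show that the diameter decreases geometrically.** Fix $n\ge d+1$, condition on $\mathcal F_n$, and rescale so that $\Delta_n=1$. Put $u=\ell^{-a}(48d^2)^{-2}$. Consider a time $t\ge n$ with $\Delta_t>1/2$. By Lemma 3 and Equation (3), with probability at least $c_0$ given $\mathcal F_t$, one of two events occurs:

- $r_{t+1}^2\in[0,1]$ is at distance more than $u$ from all the earlier $r_i^2$;
- $\|m_{t+1}-m_t\|^2\ge u$.

The first occurs at most $1+1/u$ times. The second occurs at most $1/u$ times on average, since $(m_t)$ is a martingale with total variance at most $\tau_n\le1$. So the expected number of such times $t$ is at most $3/(c_0u)$.

Allowing $d+1$ more steps for the initialization, we obtain an integer $M\le Cd^5$ such that $P(\Delta_{n+M}>\Delta_n/2\,|\,\mathcal F_n)\le1/2$ for all $n\ge0$. Set $\beta=e^{-1/(8M)}$. By iteration and Markov's inequality,
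$$\mathbb E(\Delta_{n+k}/\Delta_n)\le2\beta^{2k},\qquad P(\Delta_{n+k}>\beta^k\Delta_n)\le2\beta^k.\tag{7}$$
This proves the statement on the mean squared error.

**Step 2: We bound the information.** Let $1\le i<j$. Equations (4) and (7) give
$$P(r_i\le2\Delta_{j-1})\le P(\Delta_{j-1}>\beta^{j-i}\Delta_{i-1})+P(r_i\le2\beta^{j-i}\Delta_{i-1})\le6d^2\beta^{j-i}.\tag{8}$$
Since $r_j\le\Delta_{j-1}$, we get $\mathbb ER_j\le Cd^7$. Use Equation (6) with $Q(k)=1/((k+1)(k+2))$ for $k\ge0$. The concavity of $x\mapsto\ln^2(x+3)$ yields
$$\mathbb EI_j^2\le C\ell^2\quad\text{for all }j.\tag{9}$$

**Step 3: We show that the cells do not become flat.** Let $i<j\le n$ and $t\le1$. The probability that $|r_j-r_i|\le t\Delta_n$ has three upper bounds:

- $4d^2t$, by Equation (4) applied to $r_j$ given $w,x_1,\dots,x_{j-1}$;
- $6d^2\beta^{n-j}$, by the same density bound and Equation (7);
- $6d^2\beta^{j-i}$, by Equation (8).

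Their geometric mean, summed over $i$ and $j$, is at most $C_Dt^{1/3}$. The first two bounds also apply to the event $r_j\le t\Delta_n$. In addition, $P(\operatorname{dist}(w,\partial D)\le t\Delta_0)\le C_Dt$.

Moving $w$ by less than $\frac12\min_{i<j\le n}|r_i-r_j|$ does not change the ranking. Consequently,
$$P(\rho_n\le t\Delta_n)\le C_Dt^{1/3}\quad\text{for all }n\ge1,\ t>0.\tag{10}$$
So $\ln(\Delta_n/\rho_n)$ has bounded expectation, and is $o(n)$ almost surely by the Borel–Cantelli lemma.

The cell $K_n$ lies between the balls of center $w$ and radii $\rho_n$ and $\Delta_n$. Comparing volumes,
$$\max\big(|\ln\rho_n+L_n/d|,\ |\ln\Delta_n+L_n/d|\big)\le C_D+\ln(\Delta_n/\rho_n).\tag{11}$$

**Step 4: We show that the algorithm can forget its past.** Let $k=d+2$. For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$, define
$$P_j(z)=\{v\in\mathbb R^d:\|v-z_1\|>\dots>\|v-z_j\|\},\qquad P_0(z)=P_1(z)=\mathbb R^d.$$
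There is a non-empty open set $\mathcal U$ of configurations, depending only on $d$, on which
$$1>\|z_1\|>\dots>\|z_k\|>0,\qquad z_{j+1}\in P_j(z)\ \ (j<k),\qquad P_k(z)\subset B(0,1).$$
Indeed, take unit vectors $e_1,\dots,e_k$ such that $0$ is interior to the convex hull of the first $d+1$, and set $z_j=\sigma\eta^je_j$. For small $\eta$, the middle condition holds and $P_k(z)$ is a simplex. For small $\sigma$, the other two hold as well. All three persist under small perturbations.

Let $n\ge d+1$ and $\rho=\rho_n/4$. Suppose that $x_{n+j}=w+\rho z_j$ for $j\le k$, with $z\in\mathcal U$. Points of $B(w,\rho)$ are at distance less than $2\rho$ from each other, and more than $3\rho$ from $x_1,\dots,x_n$. So $K_{n+j}$ coincides with $w+\rho P_j(z)$ inside this ball. This has two consequences.

First, every such sequence is a possible continuation of the run, with density at least $|K_n|^{-k}$. Thus, given $w,x_1,\dots,x_n$, the law of the next $k$ points dominates $\pi_n$ times the uniform law on $w+\rho\,\mathcal U$, where
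$$\pi_n=|\mathcal U|\,|B(0,1)|^{-k}\big(\rho_n/(4\Delta_n)\big)^{dk}.$$

Second, $K_{n+k}=w+\rho P_k(z)\subset B(w,\rho)$. From time $n+k$ on, the domain and the points $x_1,\dots,x_n$ have no influence on $K_t$, $\rho_t$ or $\pi_t$.

**Step 5: Conclusion of the proof.** We use the splitting method of [2, 15]. At each time $n\in d+1+k\mathbb N$, toss a coin with success probability $\pi_n$. On success, draw the next $k$ points uniformly in $w+\rho\,\mathcal U$. Otherwise draw them from the residual law. This leaves the law of the run unchanged.

By Equation (10) and Fatou's lemma, $\pi_n$ almost surely does not tend to $0$ along these times. By the conditional Borel–Cantelli lemma, there are infinitely many success times $T_1<T_2<\cdots$.

By Step 4, the run after $T_j$, translated by $-w$ and divided by $\rho_{T_j}$, is independent of the past. Its law, coins included, depends only on $d$. So the non-negative pairs
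$$\big(T_{j+1}-T_j,\ \ln(\rho_{T_j}/\rho_{T_{j+1}})\big)$$
are i.i.d., with a law depending only on $d$.

Equation (10) gives $\inf_n\mathbb E\pi_n>0$. The expected number of successes therefore grows linearly, and $\mathbb E(T_2-T_1)<\infty$ by the elementary renewal theorem. The law of large numbers and the monotonicity of $\rho_n$ show that $-\frac1n\ln\rho_n$ converges almost surely to a constant $\gamma_d\in[0,\infty]$.

By Equation (11) and $\rho_n\le r_n\le\Delta_{n-1}$, the almost sure limits of the theorem follow. By Equation (9), $L_n/n$ is bounded in $L^2$. So $\gamma_d$ is finite and the convergence holds in $L^1$. Equation (7) gives $\gamma_d>0$. □

## 4 The convergence rate in large dimension

**Theorem 2: Half a logarithm per evaluation.** *As $d\to\infty$,*
$$\gamma_d=\frac{\ln d+O(\ln\ln d)}{2d}.$$

**Interpretation.** Ignore logarithmic factors. The distance from a new point to the optimum has a relative uncertainty of $1/\sqrt d$, and the relative progress per evaluation is $1/d$. So about $\sqrt d$ earlier points compete with the new one, and its rank carries $\ln\sqrt d$ nats. The proof makes this precise without any assumption on the shape of the cells.

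In this section $d$ exceeds an absolute constant. By Theorem 1, we have to estimate
$$h=d\gamma_d=\lim_N\frac1N\sum_{n<N}\mathbb EI_{n+1}.$$

### 4.1 Most iterations are regular

The *frequency* of a sequence of events $(E_n)$ is $\limsup_N\frac1N\sum_{n<N}P(E_n)$. We call the events *rare* if their frequency is at most $C\ell^{-2}$. By Equation (9) and the Cauchy–Schwarz inequality, rare events contribute at most $C$ to $h$.

By Equation (3), all the numbers $\ln r_n^2$ and $\ln\tau_n$ with $n\le N$ lie in an interval of length $\Lambda_N=\ln(12d^2\Delta_0^2/\rho_N^2)$. By Equations (9)–(11),
$$\mathbb E\Lambda_N\le C\ell N/d+C_D.\tag{12}$$
Cut the real line into *bins* of length $\eta$. Up to time $N$, each of the sequences $(\ln r_n^2)$ and $(\ln2\tau_n)$ meets at most $\Lambda_N/\eta+2$ bins. For either sequence, or any subsequence of it,
$$\text{the first visits to bins have frequency at most }C\ell/(d\eta).\tag{13}$$

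With $a$ as in Lemma 3, set
$$\omega=\ell^{(a+3)/2}/\sqrt d,\qquad\delta=\ell^2\omega.$$
A time $n\ge d+1$ is *good* if it is not sparse and $q_n\le\omega\tau_n$. This event belongs to $\mathcal F_n$. A good time is *regular* if $|\ln r_{n+1}^2-\ln2\tau_n|\le\delta$.

**Lemma 4.** *The times that are not regular are rare.*

**Proof.** Let $n$ be sparse. With conditional probability at least $c_0/2$, the value $r_{n+1}^2$ is at most $4\tau_n/c_0$ and is at distance more than $\tau_n\ell^{-a}/\sqrt d$ from all earlier values. Its logarithm then makes a first visit to a bin of length $c\ell^{-a}/\sqrt d$. By Equation (13), sparse times have frequency at most $C\ell^{a+1}/\sqrt d$, so they are rare.

Next, $\mathbb E(\tau_{n+1}|\mathcal F_n)=\tau_n-\mathbb E(\|m_{n+1}-m_n\|^2|\mathcal F_n)$. Hence
$$\mathbb E\big(\ln(\tau_n/\tau_{n+1})\,\big|\,\mathcal F_n\big)\ge\mathbb E\big(\|m_{n+1}-m_n\|^2\,\big|\,\mathcal F_n\big)/\tau_n\ge0.$$
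If $n$ is not sparse and $q_n>\omega\tau_n$, Lemma 3 bounds this below by $c_0\ell^{-a}\omega^2=c_0\ell^3/d$. Summing over $n$ and using Equation (12), such times are rare.

Finally, Equation (1) and Chebyshev's inequality show that a good time fails to be regular with conditional probability at most $C\ell\omega^2/\delta^2=C\ell^{-3}$. □

### 4.2 Proof of the lower bound

**Step 1: We show that the standard deviations $s_i$ are large.** Condition on $\mathcal F_n$ with $n$ good, and drop the index $n$. Put $s=\tau/(2\sqrt d)$. We claim that each fixed $i\le n$ satisfies
$$P(s_i<s)\le d^{-2}.\tag{14}$$

Let $\Sigma'$ be obtained from $\Sigma$ by replacing with $0$ the eigenvalues larger than $\mu=2q^2/\tau$. These eigenvalues sum to at most $q^2/\mu=\tau/2$, so $\operatorname{tr}\Sigma'^2\ge\tau^2/(4d)$.

Write $X=m+\Sigma^{1/2}Z$ and $x_i=m+\Sigma^{1/2}z$. Then $s_i\ge2\varphi(Z)$, where $\varphi(Z)=\|\Sigma'(Z-z)\|$. The function $\varphi$ is $\mu$-Lipschitz, with $\mu\le2\ell^{a+3}\tau/d$, and $\mathbb E\varphi^2\ge\tau^2/(4d)$. By (F2), $\mathbb E\varphi\ge\tau/(3\sqrt d)$, and
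$$P\big(\varphi<\tau/(4\sqrt d)\big)\le C\exp\big(-c\sqrt d/\ell^{a+4}\big)\le d^{-2}.$$

**Step 2: We show that near-ties are the rule.** Use bins of length $\eta=\ell^3/d$ for the values $\ln r_i^2$. By Equation (13), first visits are rare.

At a good time $n$, consider the bins already visited that meet $[\ln2\tau-\delta,\ln2\tau+\delta]$. Select one index $i\le n$ in each. There are at most $d$ selected indices. Given $\mathcal F_n$, they depend only on $w$, and so are independent of $X$. By Equation (14), they all satisfy $s_i\ge s$ with probability at least $1-1/d$.

Together with Lemma 4, this shows that outside rare events, $n$ is good and
$$\text{some } i\le n \text{ satisfies } s_i\ge s\text{ and }|A_i|\le4\eta\tau.\tag{15}$$

**Step 3: Conclusion.** Condition on $\mathcal F_n$ and $X$. By Lemma 1, the probability that Equation (15) holds and $R_{n+1}$ takes a prescribed value is at most $8\eta\tau/s=16\ell^3/\sqrt d$.

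At most $\sqrt d/\ell^5$ values of $R_{n+1}$ have probability at least $\ell^5/\sqrt d$. So Equation (15) and the inequality $I_{n+1}\le\ln(\sqrt d/\ell^5)$ hold together with probability at most $16\ell^{-2}$.

Thus $I_{n+1}>\ln(\sqrt d/\ell^5)$ outside rare events. Since $I_{n+1}\ge0$ always,
$$h\ge\tfrac12\ln d-5\ln\ell-C.\qquad\square$$

### 4.3 Proof of the upper bound

We now use bins of length $\delta$, and write $b(n)=\lfloor\ln(2\tau_n)/\delta\rfloor$. The sequence $(\tau_n)$ need not be monotone, so we must rule out frequent returns to the same bin.

**Step 1: We bound the number of returns.** We claim that for some $H\in[1,\ell^C\sqrt d]$ and every good time $n$,
$$\mathbb E\big(\#\{t\ge n:\ t\text{ good},\ b(t)=b(n)\}\ \big|\ \mathcal F_n\big)\le H.\tag{16}$$

Let $n=t_0<t_1<\cdots$ be these times, with $t_j=\infty$ once they are exhausted. They are stopping times. Rescale so that the bin corresponds to $\tau\in[1,e^\delta)$.

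Condition on $\mathcal F_t$, where $t=t_j<\infty$. Put $T=t_{j+1}$, $p=P(T=\infty)$ and $\zeta=\|w-m_t\|^2-\tau_t$. Then $\mathbb E\zeta=0$, and on $\{T<\infty\}$,
$$\mathbb E(\zeta|\mathcal F_T)=\tau_T+\|m_T-m_t\|^2-\tau_t.$$
Apply Lemma 3(ii) with $\mathcal H=\mathcal F_T$, and Equation (2) to $\zeta$. Since $q_t^2/\tau_t\ge1/d$ and $q_t\le2\omega$, we obtain
$$\begin{aligned}
\mathbb E\big((\tau_t-\tau_T)1_{T<\infty}\big)&=\mathbb E\big(\|m_T-m_t\|^21_{T<\infty}\big)+\mathbb E\big(\zeta1_{T=\infty}\big)\\
&\ge(c_0-p)\,\ell^{-a}/d-C\ell^3\omega\,(p+d^{-2})\\
&\ge c_0\ell^{-a}/(2d)-C\ell^3\omega\,p.
\end{aligned}$$

Multiply by $1_{t_j<\infty}$, take expectations given $\mathcal F_n$, and sum over $j<J$. The left-hand sides telescope to at most $e^\delta-1\le2\delta$. The terms $p$ contribute at most $1$ in total, because there is at most one last visit. Letting $J\to\infty$ gives Equation (16) with
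$$H=C\ell^ad\,(\delta+\ell^3\omega)\le\ell^C\sqrt d.$$

**Step 2: We predict each rank from the previous visit.** If $n$ is good, let $n'$ be the last good time before $n$ in the same bin, when there is one. Call $n$ *predictable* if $n'$ exists and both $n$ and $n'$ are regular. The map $n\mapsto n'$ is injective. So, by Lemma 4 and Equation (13), the times that are not predictable are rare.

When $n'$ exists, put
$$J_n=R_{n+1}-\#\{i\le n:r_i<r_{n'+1}\}.$$
The subtracted number is $\mathcal F_n$-measurable. In Equation (6), we may therefore give to $J_n=j$ a probability proportional to $(1+|j|)^{-1-1/\ell}$. The normalizing sum is at most $1+2\ell$.

Fix $N$, and let $V_b$ be the number of $i\le N$ with $\ln r_i^2\in[(b-1)\delta,(b+2)\delta)$. Then $\sum_bV_b=3N$. If $n<N$ is predictable, $V_{b(n)}$ counts $r_{n+1}$, $r_{n'+1}$ and all values between them. So $1+|J_n|\le V_{b(n)}$, and
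$$I_{n+1}\le(1+1/\ell)\ln V_{b(n)}+\ln(1+2\ell)+Y_{n+1}.\tag{17}$$

**Step 3: Conclusion.** Let $G_b$ be the number of predictable times $n<N$ with $b(n)=b$. Counting pairs with Equation (16) gives $\mathbb E\sum_bG_b^2\le2NH$. When $G_b>0$,
$$\ln V_b=\ln H+\ln\frac{G_b}H+\ln\frac{V_b}{G_b}\le\ln H+\frac{G_b}H+\frac{V_b}{G_b}.$$
Hence $\mathbb E\sum_{b:G_b>0}G_b\ln V_b\le N(\ln H+5)$. Sum Equation (17) over the predictable times, and add the contribution of the rare ones:
$$h\le(1+1/\ell)(\ln H+5)+\ln(1+2\ell)+C\le\tfrac12\ln d+C\ln\ell.$$
This completes the proof of Theorem 2. □

**Corollary: Evaluations and comparisons.** *Let $N(\epsilon)$ be the first $n$ with $\|x_n-w\|\le\epsilon$. Almost surely,*
$$\lim_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}=\frac1{\gamma_d}=\frac{2d}{\ln d}\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big).$$
*The ranks can be determined so that the number $N'(\epsilon)$ of comparisons made by that time satisfies, almost surely,*
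$$\limsup_{\epsilon\to0}\frac{N'(\epsilon)}{d\log_2(1/\epsilon)}\le1+\frac{2\ln2}{d\gamma_d}=1+O(1/\ln d).$$

**Proof.** The first statement follows from Theorems 1 and 2. For the second, recall that every distribution $(p_j)$ on ordered outcomes has a binary search tree which finds $j$ in at most $\log_2(1/p_j)+2$ comparisons [9]. Use the tree of the conditional distribution of $R_n$. The first $n$ evaluations then need at most $L_n/\ln2+2n$ comparisons, and Theorem 1 applies. □

**Remark.** With $k$ comparisons, an algorithm has at most $2^k$ outputs for each value of its random seed, since ties between distinct points have probability zero. It reaches precision $\epsilon$ with probability at most $C_D2^k\epsilon^d$; this is the argument of [19]. So, in terms of comparisons, BREDA attains the optimal constant as $d\to\infty$.

## 5 Random initialization does not prevent BEDA from stalling

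**Theorem 3: Premature convergence of the greedy algorithm.** *For every $d\ge2$ and every convex body $D$, BEDA satisfies with positive probability $x_n=x_{d+2}\ne w$ for all $n\ge d+2$. In particular, $\inf_n\mathbb E\|x_n-w\|^2>0$.*

**Proof.** Put the origin at a boundary point of $D$, and choose $e\ne0$ with $\langle v,e\rangle\le0$ for all $v\in D$. Some sphere of center $0$ and radius $\sigma>0$ meets the interior of $D$. Since $d\ge2$, the intersection contains affinely independent points $z_1,\dots,z_{d+1}$.

Write $e=\sum\alpha_iz_i$ with $\sum\alpha_i=0$, and number the points so that $\alpha_1\ge\dots\ge\alpha_{d+1}$. The partial sums $S_i=\alpha_1+\dots+\alpha_i$ are positive for $i\le d$, and $e=\sum_{i\le d}S_i(z_i-z_{i+1})$. Consider the cone
$$\mathcal C=\{v:\|v-z_1\|\le\dots\le\|v-z_{d+1}\|\}=\{v:\langle v,z_i-z_{i+1}\rangle\ge0\text{ for all }i\le d\}.$$
It has non-empty interior. Each non-zero $v\in\mathcal C$ has $\langle v,e\rangle>0$, so $\mathcal C\cap D=\{0\}$.

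By compactness, if the $x_i$ are close enough to the $z_i$, then $\|x_i\|\ge\sigma/2$ and the cell of the ranking $1,\dots,d+1$ lies in $B(0,\sigma/8)$. Take $x_i=z_i+u$, where $u$ is a small vector interior to $D$. The cell is then $(u+\mathcal C)\cap D$ up to its boundary, so it has non-empty interior. This persists under small perturbations of the $x_i$.

Hence, with positive probability, $K_{d+1}\subset B(0,\sigma/8)$ and $\|x_i\|\ge\sigma/2$ for all $i\le d+1$. Every $v\in K_{d+1}$ is then within $\sigma/4$ of the centroid $x_{d+2}$, and at least $3\sigma/8$ away from the earlier points. So $K_{d+2}=K_{d+1}$, and the same point is evaluated forever. It differs from $w$ almost surely, because $w$ is uniform in $K_{d+1}$. □

## 6 Discussion

### Discussion on randomized offspring

The authors of [8] suggested that random offspring help because they avoid badly conditioned configurations. Equation (10) confirms this. Randomness keeps the distances $r_i$ apart, which keeps a ball inside the cell, and the information gained becomes a reduction of the diameter. Theorems 1 and 3 separate the two algorithms for the criterion of [8]: the mean squared error decreases exponentially for BREDA and stays bounded below for BEDA.

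### Discussion on the size of the offspring

We have treated one new point per iteration. The interpretation of Theorem 2 suggests that drawing $d^\alpha$ points from the same cell, with $1/2<\alpha<1$, would give each of them $d^\alpha$ competitors. The rate per evaluation would then be asymptotic to $\alpha\ln d/d$, and the parallel algorithm would need fewer evaluations than the sequential one. We have not proved this.

## 7 Conclusions

On the sphere function, an evaluation by BREDA carries $\frac12\ln d+O(\ln\ln d)$ nats in the long run. The algorithm converges linearly at a rate asymptotic to $\ln d/(2d)$, on every convex domain and under every increasing transformation of the fitness. By a linear change of variables, the same holds for the translates of any known positive definite quadratic form.

The results have three limitations. They assume exact sampling from the correct prior, which is knowledge that an evolution strategy does not use. Theorem 2 is asymptotic in $d$, and does not give accurate values in the dimensions tested in [8]. Finally, Theorem 3 does not say whether BEDA stalls almost surely.
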